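# Subsample Sizes Independent of the Number of Categories for Softmax Regression with Class Sums and Bounded Lift

Claude

*Autonomous unpublished manuscript*

## Introduction

Softmax regression predicts a response with $K+1$ categories from $d$ covariates. When the number $N$ of observations is massive, it is often fitted on a subsample. Yao et al. [2023] proposed choosing the subsample by prediction error, which does not depend on the model constraint. We ask how small this error can be with $n$ retained observations when $K$ is large.

The answer changes in order of magnitude if each discarded covariate vector is first added to a running sum for its category. With these *class sums*, $K$ is replaced by the *lift* $R$, the factor by which the covariates can raise the probability of a category above a reference value. Measuring error by squared Hellinger distance, we prove the following.

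- Suppose the model is correct, $\|\mathbf x\|^2\le d$, the coefficient norms and logits are at most $B$, and the lift is at most $R$, with $B$ and $R$ known. For $N\ge2n$, a one-pass algorithm that predicts with capped softmax probabilities has error
$$O\left[\{B^2+\log(2n)\}\left(\frac{Rd}{n}+\frac{Kd}{N}\right)\right].$$
No eigenvalue condition is needed, and most categories may be absent from the subsample.
- Without class sums, every adaptive Poisson subsampling scheme has worst-case error of order at least $\min(1,Kd/n)$, even when $R=2$.
- With the exact population class sums, the worst-case error is still of order at least $\min(1,Rd/n)$. This requires $4\le R\le K+1$, with $d$ and $B$ above a constant multiple of $\log R$.
- Without the model, a bounded full data maximum likelihood estimator (MLE) with bounded lift can be approximated at a slower rate that is also free of $K$.

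## Softmax Regression

Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants, and $K\ge1$.

- The observations $\{\mathbf x_i,\mathbf y_i\}_{i=1}^N$ are independent copies of $(\mathbf x,\mathbf y)$. Here $\mathbf y=(y_0,\dots,y_K)^{\mathrm T}$ indicates the category, and
$$\mathbb P(y_k=1\mid\mathbf x)=p_k(\mathbf x,\boldsymbol\beta)=\frac{\exp(\mathbf x^{\mathrm T}\boldsymbol\beta_k)}{\sum_{l=0}^K\exp(\mathbf x^{\mathrm T}\boldsymbol\beta_l)}.\tag{1}$$
We write $\mathbf p=\mathbf p(\mathbf x)$ for the true probability vector and $\boldsymbol\theta$ for a generic parameter.
- The population class sums are $\mathbf T=\mathbb E(\mathbf y\otimes\mathbf x)=\mathbb E(\mathbf p\otimes\mathbf x)$.
- For nonnegative vectors let $h^2(\mathbf a,\mathbf b)=\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$. The error of a predictor $\mathbf q$ is
$$\mathcal L(\mathbf q)=\mathbb E_{\mathbf x}h^2\{\mathbf p(\mathbf x),\mathbf q(\mathbf x)\}.$$
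Its mean squared prediction error $\mathbb E_{\mathbf x}\|\mathbf p-\mathbf q\|^2$ is at most $4\mathcal L(\mathbf q)$.

We impose no model constraint. The next assumption need only hold for one parameter that represents $\mathbf p$.

**Assumption 1.** For some $B\ge1$, almost surely $\|\mathbf x\|^2\le d$, $\max_k\|\boldsymbol\beta_k\|\le B$ and $\max_k|\mathbf x^{\mathrm T}\boldsymbol\beta_k|\le B$.

Fix $R\ge1$ and a reference probability vector $\boldsymbol\rho$ with all $\rho_k\ge1/\{2(K+1)\}$.

- The lift is at most $R$ if $p_k(\mathbf x)\le R\rho_k$ almost surely for all $k$. Our upper bounds allow violations, measured by
$$\eta=\mathbb E\sum_k\frac{p_k^2}{R\rho_k}\,1\{p_k>R\rho_k\}.$$
- Some admissible $\boldsymbol\rho$ has $\eta=0$ with $R=2\sum_k\sup_{\mathbf x}p_k(\mathbf x)$. The logarithm of this sum is the maximal leakage of Issa et al. [2020]. Splitting categories into subcategories that the covariates cannot distinguish increases $K$ and leaves the sum unchanged.
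- Predictions use the *capped softmax*
$$q_k(\mathbf x,\boldsymbol\theta)=\min\{t\exp(\mathbf x^{\mathrm T}\boldsymbol\theta_k),\,4R\rho_k\},$$
where $t$ is the unique number making the entries sum to one. It equals $\mathbf p(\mathbf x,\boldsymbol\theta)$ whenever that vector respects the caps.

## Subsampling without Class Sums

Optimal subsampling probabilities for model (1) and related models were derived by Yao and Wang [2019], Yao et al. [2023] and Ye et al. [2025]. Han et al. [2020] and Wang and Kim [2022] replaced inverse probability weighting by conditional likelihood. These results concern asymptotic variances for fixed $K$. We first record a benchmark for growing $K$.

- A *scheme of size $n$* reads the observations in order and retains the $i$th with probability $\pi_i(\mathbf x_i,\mathbf y_i)$. The function $\pi_i$ may depend on the observations retained so far and their indices. The expected number retained is at most $n$ under every distribution considered.
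- This includes Poisson subsampling with probabilities computed from a pilot sample, under any model constraint and optimality criterion.
- Let $\mathcal P$ be the set of distributions that satisfy (1) and Assumption 1 and have lift at most $R$ for uniform $\boldsymbol\rho$.

**Theorem 1.** *Let $R\ge2$. For every scheme of size $n$ and every predictor $\hat{\mathbf q}$ computed from the retained observations and their indices,*
$$\sup_{\mathcal P}\mathbb E\mathcal L(\hat{\mathbf q})\ge c\min\left(1,\frac{Kd}{n}\right),\qquad \sup_{\mathcal P}\mathbb E\|\hat{\mathbf q}-\mathbf p\|^2\ge c\min\left(\frac1K,\frac dn\right).$$

Taking $n=N$ shows that no use of the full data improves on the order $\min(1,Kd/N)$ for $\mathcal L$.

## Subsampling with Class Sums

The log-likelihood depends on the responses only through the class sums. This fact has been exploited by Quadrianto et al. [2009] and Ramirez and Paninski [2014], among others. Combining aggregate moments with individual records goes back at least to Imbens and Lancaster [1994].

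The closest work is the moment-assisted subsampling of Su et al. [2023], who prove asymptotic variance reductions for a fixed number of parameters and moments. The correction below is a regularized control variate of the same general type. What is new is its finite-sample guarantee when the $(K+1)d$ moments far outnumber the retained observations. Their sample covariance is then singular, and the subsample MLE need not exist.

**Algorithm 1** One Stage with Class Sums

**Input:** A number $\lambda>0$, a pilot predictor $\tilde{\mathbf q}$ with $\tilde q_k\le4R\rho_k$, $m$ retained observations, and the average $\hat{\mathbf T}$ of $\mathbf y\otimes\mathbf x$ over $N'$ other observations. Write $P_m$ for the average over the retained observations.

**Regularization:** Let $\mathbf z_{ik}=\mathbf e_k\otimes\mathbf x_i$, where $\mathbf e_k$ is a coordinate vector. For a probability vector $\boldsymbol\tau=(\tau_{ik})$, put
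$$\mathbf A=P_m\{\tilde{\mathbf q}\tilde{\mathbf q}^{\mathrm T}\otimes\mathbf x\mathbf x^{\mathrm T}\},\qquad \mathbf H=\mathbf D-\mathbf A,$$
$$\mathbf D=P_m\{\operatorname{diag}(\tilde{\mathbf q})\otimes\mathbf x\mathbf x^{\mathrm T}\}+\lambda\operatorname{diag}(\boldsymbol\rho)\otimes\mathbf I_d+\lambda\sum_{i,k}\tau_{ik}\mathbf z_{ik}\mathbf z_{ik}^{\mathrm T}.$$
Choose $\boldsymbol\tau$ to maximize $\log\det\mathbf H-\log\det\mathbf D$. This step uses only the pilot and the retained covariates.

**Correction:** Set $\tilde{\mathbf T}=\hat{\mathbf T}+\mathbf A\mathbf D^{-1}\{P_m(\mathbf y\otimes\mathbf x)-\hat{\mathbf T}\}$.

**Estimation:** Let $\hat{\boldsymbol\beta}$ minimize
$$P_m\log\sum_k\exp(\mathbf x^{\mathrm T}\boldsymbol\theta_k)-\tilde{\mathbf T}^{\mathrm T}\boldsymbol\theta\tag{2}$$
subject to $\|\boldsymbol\theta_k\|\le B$ and $|\mathbf x_i^{\mathrm T}\boldsymbol\theta_k|\le B$ for all $k$ and all retained $i$. Return $\mathbf q(\cdot,\hat{\boldsymbol\beta})$.

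The eigenvalues of $\mathbf A\mathbf D^{-1}$ lie in $[0,1)$ and sum to at most $4Rd$. The retained responses are thus used mainly in $O(Rd)$ directions, those where the curvature $\mathbf H$ is small relative to $\mathbf D$. The class sums serve for the remaining directions.

**Algorithm 2** One-Pass Subsampling with Class Sums

**Initialization:** Put $J=\lfloor\log_2(n+1)\rfloor$, and take the constant predictor $\boldsymbol\rho$ as the first pilot.

**Stages:** For $j=1,\dots,J$, retain the next $m=2^{j-1}$ observations. Compute $\hat{\mathbf T}$ from the following $N'=(\lfloor N/n\rfloor-1)m$ observations. Run Algorithm 1 with
$$\delta=\frac{Rd}{m}+\frac{Kd}{N'},\qquad\lambda=c_0\{B^2+\log(2n)\}\delta,$$
and use its output as the next pilot.

**Output:** Return the last predictor $\hat{\mathbf q}$.

**Theorem 2.** *There is an absolute constant $c_0$ for which the following holds. Under model (1) and Assumption 1, if $N\ge2n$, Algorithm 2 retains at most $n$ observations and*
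$$\mathbb E\mathcal L(\hat{\mathbf q})\le C\{B^2+\log(2n)\}\left(\frac{Rd}{n}+\frac{Kd}{N}\right)+C\eta.$$
*If $\mathbf T$ is known and replaces $\hat{\mathbf T}$, the term $Kd/N'$ is dropped from $\delta$ and the term $Kd/N$ from the bound.*

- When $\eta=0$, retaining a fraction $R/K\le1/2$ of the data attains the full data rate $Kd/N$, up to the factor $B^2+\log(2n)$.
- On $\mathcal P$ we have $\|\hat{\mathbf q}-\mathbf p\|^2\le9R(K+1)^{-1}h^2(\mathbf p,\hat{\mathbf q})$. For fixed $R$ and $B$, and $N\ge2Kn$, the mean squared prediction error is $O\{d\log(2n)/(Kn)\}$. For $n\ge Kd$, Theorem 1 gives at least $cd/n$ without class sums.
- If the logit bound in Assumption 1 fails with probability $\varpi$, the theorem holds with an extra term $Cn\varpi$.

For example, let $\mathbf x$ be uniform on $\{-1,1\}^d$, with $\sum_k\boldsymbol\beta_k=\mathbf 0$, $\|\boldsymbol\beta_k\|\le1$ and uniform $\boldsymbol\rho$. Jensen's inequality gives $p_k/\rho_k\le\exp(\mathbf x^{\mathrm T}\boldsymbol\beta_k)$. Hence $\eta\le R^{1-t}e^{t^2/2}$ for $t\ge2$, and the choice $t=\log R=2+\sqrt{2\log n}$ gives $\eta\le1/n$. Taking $B^2=2\log\{2(K+1)n^2\}$ gives $\varpi\le n^{-2}$. The subsampling term is then $d\log(2K)/n^{1-o(1)}$.

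The next theorem shows that the term $Rd/n$ cannot be avoided.

**Theorem 3.** *Suppose $4\le R\le K+1$ and $\min(d,B)\ge C\log R$. Give the exact vector $\mathbf T$ to both the scheme and the predictor of Theorem 1. Then*
$$\sup_{\mathcal P}\mathbb E\mathcal L(\hat{\mathbf q})\ge c\min(1,Rd/n).$$

In this range, Theorems 2 and 3 determine the minimax error with exact class sums up to the factor $B^2+\log(2n)$. Uniform sampling attains it up to that factor. The factor is polylogarithmic when $B$ is of order $\log R$.

## Approximating the Full Data MLE without the Model

Yao et al. [2023] condition on the full data $\mathcal D_N$ and compare with its MLE. In that setting we obtain a slower rate, with no pilot and no assumption on how the responses were generated.

**Theorem 4.** *Let $\mathcal D_N$ be any dataset with $\|\mathbf x_i\|^2\le d$ that has an MLE $\hat{\boldsymbol\beta}_{\rm full}$ with all block norms at most $B$. Define $\eta$ from its fitted probabilities and the empirical covariate distribution. Draw $n$ covariate vectors uniformly with replacement. Let $\check{\boldsymbol\beta}$ minimize (2) over $\max_k\|\boldsymbol\theta_k\|\le B$, with $m=n$ and $\tilde{\mathbf T}=N^{-1}\sum_{i=1}^N\mathbf y_i\otimes\mathbf x_i$. Then*
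$$\mathbb E\left[\frac1N\sum_{i=1}^Nh^2\{\mathbf p(\mathbf x_i,\hat{\boldsymbol\beta}_{\rm full}),\mathbf q(\mathbf x_i,\check{\boldsymbol\beta})\}\,\middle|\,\mathcal D_N\right]\le C\left\{B\sqrt{\frac{Rd}{n}}+\frac{Rd\log(2n)}{n}+\eta\right\}.$$

## Practical Implementation

- Accumulating the class sums takes $O(d)$ operations per observation. Directly evaluating a pilot's fitted probabilities, as optimal subsampling requires, takes order $Kd$.
- The matrix $\mathbf D$ has $K+1$ diagonal blocks of size $d$. Given $\boldsymbol\tau$, the correction costs $O(mKd^2+Kd^3)$. A gradient of (2) costs $O(mKd)$.
- Both optimizations in Algorithm 1 are convex programs whose sizes do not depend on $N$. The criterion for $\boldsymbol\tau$ reduces to an $m\times m$ determinant, because $\mathbf A$ is a sum of $m$ matrices of rank at most one.

The algorithm needs $B$, $R$ and $\boldsymbol\rho$ as inputs. Its constants are not optimized, and we report no numerical study. We do not know whether the factor $B^2$ or the capping is necessary. Theorem 3 is proved for population class sums only, and we do not claim it for empirical sums.

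## Appendix: Proofs

### Proof of Theorem 2

Consider one stage and condition on the earlier ones. The pilot is then fixed, and $\hat{\mathbf T}$ is independent of the retained observations. Put
$$h_k^2=(\sqrt{p_k}-\sqrt{\tilde q_k})^2,\qquad\tilde\varepsilon=\mathcal L(\tilde{\mathbf q}),\qquad \boldsymbol\xi=P_m(\mathbf p\otimes\mathbf x)-\tilde{\mathbf T},\qquad Z=\boldsymbol\xi^{\mathrm T}\mathbf H^{-1}\boldsymbol\xi.$$

Let $\operatorname{Var}_{\mathbf a}(\mathbf u)$ be the variance of $u_k$ when $k$ has distribution $\mathbf a$. Since $a_k\le2a'_k+2(\sqrt{a_k}-\sqrt{a'_k})^2$,
$$\operatorname{Var}_{\mathbf a}(\mathbf u)\le2\operatorname{Var}_{\mathbf a'}(\mathbf u)+2\sum_k(\sqrt{a_k}-\sqrt{a'_k})^2(u_k-\mathbf u^{\mathrm T}\mathbf a')^2.\tag{3}$$
For any $\mathbf v$, with $u_k=\mathbf x^{\mathrm T}\mathbf v_k$,
$$\mathbf v^{\mathrm T}\mathbf H\mathbf v=P_m\operatorname{Var}_{\tilde{\mathbf q}}(\mathbf u)+\lambda\sum_k\rho_k\|\mathbf v_k\|^2+\lambda\sum_{i,k}\tau_{ik}(\mathbf x_i^{\mathrm T}\mathbf v_k)^2.\tag{4}$$
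In particular $\mathbf 0\prec\mathbf H\preceq\mathbf D$.

The first lemma follows the equivalence argument of optimal design [Kiefer and Wolfowitz, 1960].

**Lemma 1.** *The criterion for $\boldsymbol\tau$ is concave. At a maximizer,*
$$\operatorname{tr}(\mathbf D^{-1}\mathbf A)\le4Rd,\qquad\max_{i,k}\mathbf z_{ik}^{\mathrm T}(\mathbf H^{-1}-\mathbf D^{-1})\mathbf z_{ik}\le4Rd/\lambda.$$

*Proof.* Along a direction that changes $\mathbf D$ and $\mathbf H$ by $\mathbf E$, the second derivative is $\operatorname{tr}\{(\mathbf D^{-1}\mathbf E)^2\}-\operatorname{tr}\{(\mathbf H^{-1}\mathbf E)^2\}$. This is nonpositive because $\mathbf 0\prec\mathbf D^{-1}\preceq\mathbf H^{-1}$.

The diagonal blocks satisfy $\mathbf A_{kk}\preceq4R\rho_k\mathbf D_k$, which gives the trace bound.

The partial derivatives of the criterion are $\lambda\mathbf z_{ik}^{\mathrm T}(\mathbf H^{-1}-\mathbf D^{-1})\mathbf z_{ik}$. At a maximizer over the simplex, each is at most their $\boldsymbol\tau$-average. Since $\lambda\sum\tau_{ik}\mathbf z_{ik}\mathbf z_{ik}^{\mathrm T}\preceq\mathbf H$, this average is at most $\operatorname{tr}\{\mathbf H(\mathbf H^{-1}-\mathbf D^{-1})\}=\operatorname{tr}(\mathbf D^{-1}\mathbf A)$. ∎

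**Lemma 2.** *If $c_0\ge120$ and $\lambda\le1$, then $\mathbb EZ\le C_1\delta(\lambda+\tilde\varepsilon+\eta)/\lambda$, where $C_1$ does not depend on $c_0$.*

*Proof.* Let $\mathbf r=P_m(\mathbf p\otimes\mathbf x)-\hat{\mathbf T}$ and $\mathbf s=P_m\{(\mathbf y-\mathbf p)\otimes\mathbf x\}$. Then $\boldsymbol\xi=\mathbf H\mathbf D^{-1}\mathbf r-\mathbf A\mathbf D^{-1}\mathbf s$. Using $\mathbf H\preceq\mathbf D$,
$$Z\le2\mathbf r^{\mathrm T}\mathbf D^{-1}\mathbf r+2\mathbf s^{\mathrm T}\mathbf V\mathbf s,\qquad\mathbf V=\mathbf D^{-1}\mathbf A\mathbf H^{-1}\mathbf A\mathbf D^{-1}.$$

*The term in $\mathbf s$.* Choose coordinates in which $\mathbf D=\mathbf I$ and $\mathbf A=\operatorname{diag}(a_j)$, with $0\le a_j<1$. Then $\mathbf V=\operatorname{diag}\{a_j^2/(1-a_j)\}$. Hence $\mathbf V\preceq\mathbf H^{-1}-\mathbf D^{-1}$ and $\operatorname{tr}(\mathbf V\mathbf H)=\sum a_j^2\le4Rd$.

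Condition on the retained covariates, which determine $\mathbf V$. Let $\mathbf v\sim\mathbb N(\mathbf 0,\mathbf V)$ and $u_k=\mathbf x^{\mathrm T}\mathbf v_k$. The conditional mean of $\mathbf s^{\mathrm T}\mathbf V\mathbf s$ is $m^{-1}\mathbb E_{\mathbf v}P_m\operatorname{Var}_{\mathbf p}(\mathbf u)$.

By (4), $\mathbb E_{\mathbf v}P_m\operatorname{Var}_{\tilde{\mathbf q}}(\mathbf u)\le4Rd$. By Lemma 1, at every retained point $\mathbb E_{\mathbf v}u_k^2\le4Rd/\lambda$ for all $k$, so $\mathbb E_{\mathbf v}(u_k-\mathbf u^{\mathrm T}\tilde{\mathbf q})^2\le16Rd/\lambda$. Now (3) gives
$$\mathbb E\,\mathbf s^{\mathrm T}\mathbf V\mathbf s\le\frac{Rd}{m}\left(8+\frac{32\tilde\varepsilon}{\lambda}\right).$$

*The term in $\mathbf r$.* Note that $Rd/m\le\lambda\le1$, so $d\le m\le n$. We use the matrix Chernoff inequality [Tropp, 2012]: if independent positive semidefinite $d\times d$ matrices have norms at most $L$ and their sum has mean $\mathbf I$, then its least eigenvalue is below $1/2$ with probability at most $de^{-1/(8L)}$.

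Put $\mathbf S_k=\mathbb E(\tilde q_k\mathbf x\mathbf x^{\mathrm T})+\lambda\rho_k\mathbf I$. Apply the inequality to the matrices
$$m^{-1}\mathbf S_k^{-1/2}\{\tilde q_k(\mathbf x_i)\mathbf x_i\mathbf x_i^{\mathrm T}+\lambda\rho_k\mathbf I\}\mathbf S_k^{-1/2},$$
with $L=5Rd/(m\lambda)$. The exceptional event $F_k$ depends only on the retained covariates, and $\mathbb P(F_k)\le d(2n)^{-c_0/40}\le m^{-2}$. We always have $\mathbf D_k^{-1}\preceq(\lambda\rho_k)^{-1}\mathbf I$, and therefore
$$\mathbf D_k^{-1}\preceq2\mathbf S_k^{-1}+1_{F_k}(\lambda\rho_k)^{-1}\mathbf I.$$
Also, $p_k\le2\tilde q_k+2h_k^2$ gives
$$\chi_k:=\mathbb E(p_k\mathbf x^{\mathrm T}\mathbf S_k^{-1}\mathbf x)\le2d+\frac{2d\,\mathbb Eh_k^2}{\lambda\rho_k}.$$

Split $\mathbf r=\mathbf r^{(1)}+\mathbf r^{(2)}+\mathbf r^{(3)}$, where
$$\mathbf r_k^{(1)}=(P_m-\mathbb E)(p_k1\{p_k\le R\rho_k\}\mathbf x),\quad\mathbf r_k^{(2)}=(P_m-\mathbb E)(p_k1\{p_k>R\rho_k\}\mathbf x),\quad\mathbf r^{(3)}=\mathbf T-\hat{\mathbf T}.$$
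Write $Q_j=\mathbb E\,\mathbf r^{(j)\mathrm T}\mathbf D^{-1}\mathbf r^{(j)}$.

The covariance of $\mathbf r_k^{(1)}$ is at most $R\rho_k\mathbb E(p_k\mathbf x\mathbf x^{\mathrm T})/m$, and $\|\mathbf r_k^{(1)}\|^2\le4R^2\rho_k^2d$. Thus
$$Q_1\le\sum_k\left(\frac{2R\rho_k\chi_k}{m}+\frac{4R^2\rho_kd}{m^2\lambda}\right)\le\frac{Rd}{m}\left(8+\frac{4\tilde\varepsilon}{\lambda}\right).$$
The bound $\mathbf D_k^{-1}\preceq(\lambda\rho_k)^{-1}\mathbf I$ gives $Q_2\le Rd\eta/(m\lambda)$.

Finally, $\mathbf r_k^{(3)}$ is independent of $F_k$ and has covariance at most $\mathbb E(p_k\mathbf x\mathbf x^{\mathrm T})/N'$. Since $1/\rho_k\le2(K+1)$ and $m^{-2}\le\lambda$,
$$Q_3\le\frac1{N'}\sum_k\left(2\chi_k+\frac{d\,\mathbb Ep_k}{m^2\lambda\rho_k}\right)\le\frac{(K+1)d}{N'}\left(6+\frac{8\tilde\varepsilon}{\lambda}\right).$$
The lemma follows from $\mathbb E\,\mathbf r^{\mathrm T}\mathbf D^{-1}\mathbf r\le3(Q_1+Q_2+Q_3)$. ∎

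**Lemma 3.** *Let $\varepsilon_m=P_mh^2(\mathbf p,\tilde{\mathbf q})$. If $\boldsymbol\beta$ satisfies the constraints of (2), then*
$$P_mh^2\{\mathbf p,\mathbf p(\cdot,\hat{\boldsymbol\beta})\}\le18BZ+12B\sqrt{Z(\varepsilon_m+\lambda)}.$$

*Proof.* Put $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta$. Let $\mathcal K$ be the $P_m$-average of the Kullback–Leibler divergence $\mathrm{KL}\{\mathbf p\,\|\,\mathbf p(\cdot,\hat{\boldsymbol\beta})\}$, which dominates $h^2$. Comparing the values of (2) at $\hat{\boldsymbol\beta}$ and $\boldsymbol\beta$ gives
$$\mathcal K\le-\boldsymbol\xi^{\mathrm T}\boldsymbol\Delta.\tag{5}$$

We bound the curvature as in Bach [2010]. At a retained point, $u_k=\mathbf x^{\mathrm T}\boldsymbol\Delta_k\in[-2B,2B]$. Let $f(t)=\log\sum_kp_ke^{tu_k}$. Tilting by $e^{tu_k}$ multiplies each probability by at least $e^{-4Bt}$, so $f''(t)\ge e^{-4Bt}\operatorname{Var}_{\mathbf p}(\mathbf u)$. The divergence at this point is
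$$\int_0^1(1-t)f''(t)\,dt\ge\frac34\operatorname{Var}_{\mathbf p}(\mathbf u)\int_0^{1/(4B)}e^{-4Bt}\,dt\ge\frac{\operatorname{Var}_{\mathbf p}(\mathbf u)}{9B}.$$
By (3) and (4), $\boldsymbol\Delta^{\mathrm T}\mathbf H\boldsymbol\Delta\le18B\mathcal K+32B^2\varepsilon_m+8B^2\lambda$. Applying the Cauchy–Schwarz inequality to (5),
$$\mathcal K\le\sqrt{18BZ\mathcal K}+B\sqrt{32Z(\varepsilon_m+\lambda)}.$$
The first term is at most $\mathcal K/2+9BZ$. Rearranging proves the lemma. ∎

It remains to pass from the retained points to a new point without paying for $Kd$ parameters. We do this by sampling $O(R)$ categories. Reducing complexity by random sampling inside a proof is a familiar device from margin bounds [Schapire et al., 1998].

**Lemma 4.** *For any covariate distribution and any positive probability vector $\mathbf p(\mathbf x)$,*
$$\mathbb E\sup_{\boldsymbol\theta}\Big[\mathcal L\{\mathbf q(\cdot,\boldsymbol\theta)\}-C_2P_mh^2\{\mathbf p,\mathbf p(\cdot,\boldsymbol\theta)\}\Big]\le C_2\left\{\frac{Rd\log(2m)}{m}+\eta\right\}.$$

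*Proof.* We may assume $R\le m$, since $\mathcal L\le2$. Let $a_k=\min(p_k,R\rho_k)$ and $\zeta=1-\sum_ka_k$. Then $h^2(\mathbf a,\mathbf p)\le\zeta$ and $\mathbb E\zeta\le\eta$. For given $\mathbf x$ and $\boldsymbol\theta$, define
$$b_k(t)=\min(te^{\mathbf x^{\mathrm T}\boldsymbol\theta_k},4R\rho_k),\qquad t_l=a_le^{-\mathbf x^{\mathrm T}\boldsymbol\theta_l},$$
$$\psi_l=h^2\{\mathbf a,\mathbf b(t_l)\},\qquad\Psi=\sum_la_l\min(1,\psi_l).$$
Thus $\psi_l$ is the error when category $l$ serves as the baseline, and $\Psi$ averages over baselines.

*Step 1: $\Psi\le20h^2(\mathbf p,\mathbf p')+20\zeta$, where $\mathbf p'=\mathbf p(\mathbf x,\boldsymbol\theta)$.*

Put $\kappa_l=(a_l/p'_l)^{1/2}$. Capping at a level above $a_k$ cannot increase the distance to $\mathbf a$. Hence
$$\psi_l\le h^2(\mathbf a,\kappa_l^2\mathbf p')\le2h^2(\mathbf a,\mathbf p')+2(\kappa_l-1)^2.$$
Treating $\kappa_l\le2$ and $\kappa_l>2$ separately shows that $a_l\min\{1,(\kappa_l-1)^2\}\le4(\sqrt{a_l}-\sqrt{p'_l})^2$. So $\Psi\le10h^2(\mathbf a,\mathbf p')$, and the triangle inequality gives the claim.

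*Step 2: $h^2(\mathbf p,\mathbf q)\le C(\Psi+\zeta)$, where $\mathbf q=\mathbf q(\mathbf x,\boldsymbol\theta)$.*

We may assume $\Psi+\zeta$ is below a small absolute constant. Then some $l$ has $\psi_l\le2\Psi$. Put $\mathbf b=\mathbf b(t_l)$ and $\sigma=\sum_kb_k$. Since $|\sqrt\sigma-\sqrt{1-\zeta}|\le\sqrt{\psi_l}$, we have $|\sigma-1|\le C(\sqrt{\psi_l}+\zeta)$.

If $b_k>2R\rho_k$, then $(\sqrt{b_k}-\sqrt{a_k})^2\ge b_k/12$. The coordinates with $b_k\le2R\rho_k$ therefore have total mass at least $\sigma-12\psi_l\ge3/4$. They satisfy $b_k(\kappa t_l)=\kappa b_k$ for $0<\kappa\le2$, and the other coordinates are nondecreasing in $\kappa$. It follows that $\mathbf q=\mathbf b(\kappa t_l)$ for some $\kappa$ with $|\kappa-1|\le\frac43|\sigma-1|$.

Each $q_k$ lies between $b_k$ and $\kappa b_k$, so $h^2(\mathbf b,\mathbf q)\le\sigma(\sqrt\kappa-1)^2\le C(\Psi+\zeta)$. The triangle inequality along $\mathbf p,\mathbf a,\mathbf b,\mathbf q$ completes the step.

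*Step 3: sampling categories.*

Let $\ell=\lceil4R\rceil$. Draw $k_1,\dots,k_\ell,l_1,\dots,l_\ell$ independently from $\boldsymbol\rho$, using the same draws for every $\mathbf x$ and $\boldsymbol\theta$. Put $\varphi_{kl}=\{\sqrt{a_k}-\sqrt{b_k(t_l)}\}^2/\rho_k\in[0,4R]$ and
$$F_{\boldsymbol\theta}(\mathbf x)=\min\left\{1,\ \frac1\ell\sum_{v=1}^\ell\frac{a_{l_v}}{\rho_{l_v}}\min\left(1,\frac1\ell\sum_{u=1}^\ell\varphi_{k_ul_v}\right)\right\}.$$

If $U$ is a sum of independent variables $U_i\in[0,1]$, then
$$\tfrac12\min(1,\mathbb EU)\le1-e^{-\mathbb EU}\le\mathbb E\min(1,U)\le\min(1,\mathbb EU).$$
The middle inequality follows from $\min(1,U)\ge1-\prod_i(1-U_i)$. Apply this first to the outer sum given the $k_u$, whose conditional mean is at most one. Then apply it to the inner sum for each fixed $l$. With $\mathbb E_{\rm cat}$ denoting expectation over the categories,
$$\Psi/4\le\mathbb E_{\rm cat}F_{\boldsymbol\theta}\le\Psi.\tag{6}$$

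*Step 4: a uniform bound for fixed categories.*

The function $F_{\boldsymbol\theta}$ involves at most $2\ell d$ coordinates of $\boldsymbol\theta$. It depends on them through the $\ell^2$ numbers
$$w_{kl}=\min\Big[1,\{a_l/(4R\rho_k)\}^{1/2}\exp\{\mathbf x^{\mathrm T}(\boldsymbol\theta_k-\boldsymbol\theta_l)/2\}\Big],$$
and is $8R^2$-Lipschitz in their maximum norm.

Let $L=\lceil8R^2m\rceil$. On $m$ given points, the conditions $w_{kl}\ge j/L$, for $1\le j\le L$, define at most $m\ell^2L$ halfspaces in the parameter. They produce at most $(m\ell^2L+1)^{2\ell d}$ membership patterns. Choosing one parameter per pattern gives a $1/m$-net of the functions on these points. Its size $\mathcal N$ satisfies $\log\mathcal N\le CRd\log(2m)$.

Let $P'_m$ be the average over an independent sample, and let $\epsilon_i$ be independent random signs. Write $P'_m-3P_m=2(P'_m-P_m)-(P'_m+P_m)$. Symmetrization gives
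$$\mathbb E\sup_{\boldsymbol\theta}(\mathbb E_{\mathbf x}F_{\boldsymbol\theta}-3P_mF_{\boldsymbol\theta})\le\frac2m\mathbb E\sup_{\boldsymbol\theta}\sum_i(2\epsilon_i-1)F_{\boldsymbol\theta}(\mathbf x_i).$$
For $f\in[0,1]$ we have $\mathbb Ee^{(2\epsilon_i-1)f/2}=e^{-f/2}\cosh f\le1$. Given the points, the expected maximum of the sum over the net is thus at most $2\log\mathcal N$. Passing to the net changes the sum by at most $3$.

Averaging over the categories and using (6),
$$\mathbb E\sup_{\boldsymbol\theta}(\mathbb E_{\mathbf x}\Psi-12P_m\Psi)\le CRd\log(2m)/m.$$
Steps 1 and 2 now give the lemma. ∎

*Completion of the proof.* We claim that each stage satisfies
$$\mathbb E\mathcal L\{\mathbf q(\cdot,\hat{\boldsymbol\beta})\}\le\tilde\varepsilon/4+C_3(\lambda+\eta),\tag{7}$$
with $C_3\ge2$. This is trivial if $\lambda>1$. Otherwise, take $c_0\ge\max(120,C_1)$. Lemma 2 gives $B^2\mathbb EZ\le(C_1/c_0)(\lambda+\tilde\varepsilon+\eta)$. Since $\mathbb E\varepsilon_m=\tilde\varepsilon$, Lemma 3 and the Cauchy–Schwarz inequality yield
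$$\mathbb EP_mh^2\{\mathbf p,\mathbf p(\cdot,\hat{\boldsymbol\beta})\}\le30\sqrt{C_1/c_0}\,(\lambda+\tilde\varepsilon+\eta).$$
Choose $c_0$ so that $30C_2\sqrt{C_1/c_0}\le1/4$. Lemma 4 then proves (7).

Let $\mathcal L_j$ be the expected error after stage $j$, and let $\lambda_j$ be that stage's value of $\lambda$. Setting $\lambda_0=2\lambda_1$, we have $\lambda_{j-1}=2\lambda_j$ and $\mathcal L_0\le2\le\lambda_0$. Induction on (7) gives $\mathcal L_j\le2C_3(\lambda_j+\eta)$.

The algorithm retains $2^J-1\le n$ observations and reads at most $N$. In the last stage $m>n/4$ and $N'\ge N/12$, which proves the bound. If $\mathbf T$ is known, then $\mathbf r^{(3)}=\mathbf 0$ and the same proof applies.

The logit bound of Assumption 1 was used only to make $\boldsymbol\beta$ feasible in Lemma 3. If that bound fails with probability $\varpi$, feasibility fails with probability at most $n\varpi$ in each stage. Since $h^2\le2$, this adds $Cn\varpi$ to (7) and to the final bound. ∎

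### Proof of Theorem 4

Assume $\eta\le1$, as the bound is otherwise trivial. Take the empirical covariate distribution as the population, with $\mathbf p=\mathbf p(\cdot,\hat{\boldsymbol\beta}_{\rm full})$. The score equation says that $\tilde{\mathbf T}=\mathbb E(\mathbf p\otimes\mathbf x)$. As in (5), $\mathcal K\le2B\sum_k\|(P_n-\mathbb E)(p_k\mathbf x)\|$. Therefore
$$\mathbb E\mathcal K\le2B\sqrt{\frac dn}\sum_k(\mathbb Ep_k^2)^{1/2}\le2B\left(\frac dn\sum_k\frac{\mathbb Ep_k^2}{\rho_k}\right)^{1/2}\le2B\sqrt{\frac{Rd(1+\eta)}{n}}.$$
Apply Lemma 4. ∎

### Proof of Theorem 1

Both lower bounds use Assouad's method with the information summed over coordinates, as in work on information constraints [Acharya et al., 2023].

**Lemma 5.** *Let $P_\omega$, $\omega\in\{-1,1\}^M$, have a common finite support, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Suppose that for every $\omega$ and every outcome $o$,*
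$$\sum_j\{P_{\omega^j}(o)/P_\omega(o)-1\}^2\le\kappa\le\tfrac14\min(1,M/n).$$
*For uniform $\omega$, any estimator based on a scheme of size $n$ gets at least $M/4$ coordinates wrong in expectation.*

*Proof.* Fix $\omega$ and the past of the scheme. Let $a$ be the probability of retaining the next observation, and let $\mathbf g(o)$ have entries $P_{\omega^j}(o)/P_\omega(o)-1$.

On retention, the vector of likelihood ratios minus one is $\mathbf g(o)$. On rejection it is $\mathbb E(\mathbf g\mid\text{rejection})$. Because $\mathbb E\mathbf g=\mathbf 0$, the latter has norm at most $\sqrt\kappa\min\{1,a/(1-a)\}$. The expected squared norm over both cases is thus at most $2\kappa a$.

Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, the $M$ Kullback–Leibler divergences for this step sum to at most $2\kappa a$. By the chain rule, those for the whole record sum to at most $2\kappa n$. Pinsker's inequality bounds the average total variation distance between neighbors by $\sqrt{\kappa n/M}\le1/2$. The average testing error is therefore at least $1/4$. ∎

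Let $\mathbf x$ be uniform on $\{\sqrt d\,\mathbf e_j\}_{j=1}^d$, and let $\varepsilon\le1/4$. Form $\lfloor(K+1)/2\rfloor$ pairs of categories. Give the two members of pair $v$ the coefficients $\pm\varepsilon(\omega_{v1},\dots,\omega_{vd})^{\mathrm T}/\sqrt d$, and give any unpaired category the coefficient $\mathbf 0$. The denominator of (1) lies between $K+1$ and $2(K+1)$ and does not depend on $\omega$. All these distributions belong to $\mathcal P$.

The probability of an outcome is affected by at most one flip, and then by a factor $e^{\pm2\varepsilon}$. Lemma 5 therefore applies with $\varepsilon^2=c\min(1,Kd/n)$.

Estimate $\omega_{vj}$ by comparing the two predicted probabilities of pair $v$ at $\sqrt d\,\mathbf e_j$. Each wrong sign contributes at least $c\varepsilon^2/(Kd)$ to $\mathcal L$, and at least $c\varepsilon^2/(K^2d)$ to the mean squared prediction error. There are at least $Kd/2$ signs, so both bounds follow. ∎

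### Proof of Theorem 3

We vary the coefficients and the covariate distribution together so that $\mathbf T$ stays exactly fixed. All $O(\cdot)$ constants are absolute.

*The model.* Put $G=\lfloor R/4\rfloor$, $s=\lceil16\log R\rceil$ and $d'=d-s-1\ge d/2$. By the Gilbert–Varshamov bound, $\{-1,1\}^s$ contains at least $e^{s/8}\ge G$ vectors at pairwise Hamming distance at least $s/4$. Choose $G$ of them, $\mathbf u_1,\dots,\mathbf u_G$.

Covariates have the form $\mathbf x=(1,\mathbf u,\mathbf z)$, with $\mathbf u\in\{-1,1\}^s$ and $\mathbf z\in\mathbb R^{d'}$. We first use $2G$ categories $(g,\sigma)$, where $\sigma=\pm1$. For $\omega\in\{-1,1\}^{G\times d'}$ and $\varepsilon\le1/4$, let $\alpha_{gj}=1+\varepsilon\omega_{gj}$ and
$$w_{g\sigma}(\mathbf x)=\exp\{-b_0\operatorname{dist}(\mathbf u,\mathbf u_g)+\sigma\boldsymbol\alpha_g^{\mathrm T}\mathbf z/\sqrt{d'}\},\qquad P_\omega(\mathbf x,g,\sigma)=\frac{\nu(\mathbf x)w_{g\sigma}(\mathbf x)}{2G}.$$
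The Hamming distance equals $(s-\mathbf u^{\mathrm T}\mathbf u_g)/2$, so the conditional law is a softmax regression. The absolute constant $b_0$ is chosen below.

The measure $\nu$ has the following atoms for each $g$:

- mass $v_{g0}$ at $(1,\mathbf u_g,\mathbf 0)$;
- mass $e^{b_0}v_{ga}/s$ at the same point with coordinate $a$ of $\mathbf u_g$ flipped, for $1\le a\le s$;
- mass $t_{gj}/(2d')$ at each of $(1,\mathbf u_g,\pm\sqrt{d'}\mathbf e_j)$, for $1\le j\le d'$.

*Fixing the class sums.* We require, for all $g,\sigma,a,j$,
$$\int w_{g\sigma}\,d\nu=1,\qquad s\int1\{u_a\ne u_{ga}\}w_{g\sigma}\,d\nu=\frac14,\qquad\sigma\sqrt{d'}\int z_jw_{g\sigma}\,d\nu=\frac14.$$
These conditions make $P_\omega$ a probability distribution and determine $\mathbf T$ independently of $\omega$.

Let $W_{gf}=\exp\{-b_0\operatorname{dist}(\mathbf u_g,\mathbf u_f)\}$. The third condition reads
$$\sum_fW_{gf}t_{fj}=\frac1{4\sinh\alpha_{gj}}.\tag{8}$$
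Given (8), the first two read
$$\begin{aligned}v_{g0}+\frac1s\sum_{a=1}^sv_{ga}+(\mathbf E\mathbf v)_{g0}&=1-\frac1{4d'}\sum_j\coth\alpha_{gj},\\ v_{ga}+(\mathbf E\mathbf v)_{ga}&=\frac14-\frac{s}{d'}\sum_{f\ne g}W_{gf}1\{u_{fa}\ne u_{ga}\}\sum_jt_{fj}\cosh\alpha_{gj}.\end{aligned}\tag{9}$$
The nonnegative matrix $\mathbf E$ collects the contributions of atoms with $\mathbf z=\mathbf 0$ from the other groups. It does not depend on $\omega$.

Put $\gamma=sGe^{-b_0s/8}$. The row sums of $\mathbf E$ are at most $2sGe^{2b_0-b_0s/4}\le2\gamma$, and those of $\mathbf W-\mathbf I$ are at most $\gamma/s$. Since $G\le e^{s/8}$, a large absolute $b_0$ makes $G\gamma$ as small as we wish.

If the terms linking different groups are removed, (8) and (9) become block diagonal systems whose inverses have maximum row-sum norm at most $2$. Their solution has $t_{gj}\in[0.15,0.31]$, $v_{ga}=1/4$ for $a\ge1$, and $v_{g0}\in[0.35,0.5]$. By the Neumann series, restoring those terms changes the inverses and the solution by $O(\gamma)$. Hence (8) and (9) have a solution with all entries in $[0.1,0.6]$.

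*The effect of a flip.* Flip $\omega_{gj}$. By (8), $t_{fj}$ changes by $O(\varepsilon)(1\{f=g\}+\gamma)$, and $t_{fj'}$ is unchanged for $j'\ne j$. The right sides of (9) for group $f$ then change by $O(\varepsilon/d')(1\{f=g\}+\gamma)$, and so do $v_{f0},\dots,v_{fs}$. The weight $w_{f\sigma}(\mathbf x)$ changes only when $f=g$ and $\mathbf z=\pm\sqrt{d'}\mathbf e_j$, and then by a factor $e^{\pm2\varepsilon}$.

For any fixed outcome, the squared relative changes therefore sum over all flips to $O\{\varepsilon^2(1+G\gamma^2)\}=O(\varepsilon^2)$. Since $\mathbf T$ is constant, Lemma 5 applies with $M=Gd'$ and $\varepsilon^2=c\min(1,Rd/n)$.

*The loss.* The point $(1,\mathbf u_g,\sqrt{d'}\mathbf e_j)$ has probability at least $c/(Gd')$. At this point both $p_{g,+}$ and $p_{g,-}$ are at least $c$, and their ratio is $e^{2+2\varepsilon\omega_{gj}}$. Thus $\sqrt{p_{g,+}}-e\sqrt{p_{g,-}}$ has sign $\omega_{gj}$ and magnitude at least $c\varepsilon$.

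Estimate $\omega_{gj}$ by the sign of the same expression in $\hat{\mathbf q}$. A wrong sign forces $h^2\ge c\varepsilon^2$ at that point. Lemma 5 gives an average risk of at least $c\varepsilon^2$.

*Passing to $K+1$ categories.* Split each of the $2G$ categories into equally likely subcategories, $K+1$ in all, with the numbers of subcategories differing by at most one. Each number is at least $(K+1)/(4G)$, so $p_k\le R/(K+1)$. The split is represented by intercepts of magnitude at most $\log2$. All coefficient norms and logits are at most $b_0s/2+2\le B$, and $\|\mathbf x\|^2\le d$. The distributions therefore belong to $\mathcal P$.

Splitting leaves the likelihood ratios unchanged and keeps $\mathbf T$ independent of $\omega$. Merging the subcategories of a predictor cannot increase $h^2$. The lower bound follows. ∎
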